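# Lyapunov Functions Characterize the Sample Complexity of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Lyapunov drift is known to be sufficient for learning a near-optimal policy of a countable-state MDP from finitely many samples. We prove a quantitative converse. Partition the states into levels, and let prior knowledge confine the law of the next level to an arbitrary closed convex set. To each such class we attach its *Lyapunov capacity*, the value of a convex program over Lyapunov functions. If the levels are reachable and each non-reference level has at least three states, the minimax sample complexity of average-reward learning with a generative model is the number of actions times this capacity, up to logarithmic factors and a constant rescaling of the accuracy. No drift, mixing, growth, or bounded-jump condition is assumed. Consequently, such a class is learnable if and only if it has a Foster–Lyapunov function, and non-adaptive sampling is always nearly optimal. As applications, we obtain sharp rates under polynomial drift, which have three phases, and we determine the accuracy exponent in a problem left open by Lu and Chen (2026).

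## 1 Introduction

An agent with finitely many samples sees almost none of an infinite state space. Any guarantee for reinforcement learning (RL) on such a space must therefore rest on prior knowledge. In queueing and physical control, this knowledge usually concerns a coarse feature of the state, such as a backlog or an energy. One knows how the feature can move, but not which action is best.

Lu and Chen (2026) analyzed one form of this knowledge. Suppose a known potential contracts geometrically and $O(r^\nu)$ states have potential at most $r$. They showed that learning to accuracy $\varepsilon$ then takes about $\varepsilon^{-\max\{2,\nu\}}$ samples. This establishes one sufficient condition and its rate. It leaves open whether other kinds of knowledge permit learning for entirely different reasons. We therefore ask:

*Which prior knowledge makes an infinite MDP learnable, and how many samples does it require?*

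We answer both parts for all convex constraints on the motion of a coarse feature. Our contributions are the following.

- **A formula for the sample complexity.** We define the Lyapunov capacity $\mathcal C(\varepsilon)$ of a class. With $A$ actions and $\varepsilon\le2^{-13}$, the minimax sample complexity satisfies
$$\frac{A\,\mathcal C(320\varepsilon)}{150}\le N^\star(\varepsilon)\le C A\,\mathcal C(\varepsilon/55)\log^3\frac{A\,\mathcal C(\varepsilon/55)}{\varepsilon},$$
where $C$ is universal. A non-adaptive algorithm attains the upper bound.
- **A converse Lyapunov theorem for learning.** Finite data suffice at every accuracy exactly when the class has a Foster–Lyapunov function. Polynomial data suffice exactly when it has one satisfying polynomial growth conditions.
- **New sharp rates.** Under polynomial drift, the cost is governed by noise, by the number of states, or by rare long excursions. Under geometric drift with bounded movement at every state, the exponent $\nu$ improves to $\nu/\theta$ for an explicit $\theta>1$.

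### 1.1 Related Work

**Learning on countable state spaces.** Liu et al. (2022) learn in a finite region and use a stabilizing policy outside it. Lu and Chen (2026), the closest work, introduce Lyapunov cores and give fewer samples to outer states. We build on both ideas. There the Lyapunov function is an assumption. Here it is the dual variable of the lower bound, so it exists whenever learning is possible. Wu et al. (2026) use Lyapunov functions to prove upper bounds for finite weakly coupled MDPs.

**Converse Lyapunov theorems.** Equivalences between drift conditions and recurrence are classical (Foster, 1953; Hordijk, 1974; Cavazos-Cadena and Hernández-Lerma, 1992). They concern the behavior of a given model. Our equivalence concerns the ability to learn an unknown one.

**Minimax sample complexity.** Sharp generative-model bounds are known for finite discounted and average-reward MDPs (Azar et al., 2013; Wang et al., 2024; Zurek and Chen, 2024). The decision-estimation coefficient (Foster et al., 2021) covers more general classes than ours, but its upper and lower bounds differ by an estimation complexity. Our upper bound uses the leave-one-out method of Agarwal et al. (2020), its combination with pessimism (Li et al., 2024), and exponential certainty equivalents (Howard and Matheson, 1972). Our testing argument follows standard bandit lower bounds (Mannor and Tsitsiklis, 2004).

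## 2 Problem Formulation

### 2.1 Countable-State Average-Reward MDPs

An MDP $M$ has a countable state space, a reference state $s_\circ$, and $A\ge2$ actions. Querying $(s,a)$ returns a fresh sample $(R,S')$ with $R\in[0,1]$. The reward and next state may be dependent. Policies are stationary and may be randomized. Starting from $s_\circ$, let
$$\rho_M(\pi)=\liminf_{t\to\infty}\frac1t\,\mathbb E^\pi_M\sum_{i<t}R_i,\qquad \rho^\star_M=\sup_\pi\rho_M(\pi).$$

### 2.2 Prior Knowledge and Learning Objective

The states are partitioned into known *levels* $x\in\mathcal X$, and level $x$ has $m(x)<\infty$ states. The state $s_\circ$ forms its own level. We call this level $\circ$ when it is left and $\dagger$ when it is entered.

Each level $x$ has a known nonempty convex set $\mathcal Q_x$ of distributions on $(\mathcal X\setminus\{\circ\})\cup\{\dagger\}$, closed in total variation. The class $\mathfrak M$ consists of all MDPs in which every action at every state of level $x$ has its next-level law in $\mathcal Q_x$. Drift inequalities, jump restrictions, moment bounds, and reset probabilities all have this form. We write $q\phi=\sum_yq(y)\phi(y)$.

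**Definition 2.1 (Sample complexity).** $N^\star(\varepsilon)$ is the infimum of the worst-case expected number of queries, over adaptive algorithms that return $\widehat\pi$ with $\rho_M(\widehat\pi)\ge\rho_M^\star-\varepsilon$ with probability at least $2/3$ for every $M\in\mathfrak M$.

A *strategy* moves on the levels. At $X_t$ it chooses $q\in\mathcal Q_{X_t}$, using the past and private randomness, and draws $X_{t+1}\sim q$. It may stop after any transition and must stop at $\dagger$. Let $H(x)$ be the supremum of its expected duration from $x$, and set $H(\dagger)=0$. By positive dynamic programming (Puterman, 1994, Section 7.2),
$$H(x)=1+\sup_{q\in\mathcal Q_x}qH.$$
Moreover, $H$ is *minimal*: $H\le U$ whenever $U\ge0$ and $1+qU\le U(x)$ for all $x$ and $q\in\mathcal Q_x$. We do not assume that $H$ is finite.

**Assumption 2.1 (Used only for lower bounds).** Every level can be reached from $\circ$ by some strategy, and $m(x)\ge3$ for $x\ne\circ$.

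## 3 Lyapunov Capacity

### 3.1 Certificates

For $t\ge1$ and $\lambda\ge0$, define
$$g(t,\lambda)=\frac{t^2}{(\sqrt t+\sqrt\lambda)^2},\qquad\text{so that}\qquad \frac14\min\Big\{t,\frac{t^2}\lambda\Big\}\le g(t,\lambda)\le\frac{t^2}{t+\lambda}.$$
The function is convex in $t$, since $\partial_tg=z^2(2-z)$ with $z=\sqrt t/(\sqrt t+\sqrt\lambda)$. The map $(n,f)\mapsto g(t,nf)$ is also convex, since $\sqrt{nf}$ is concave.

**Definition 3.1 (Certificate and capacity).** Let $0<\varepsilon\le1/16$ and let $H$ be finite. An *$\varepsilon$-certificate* consists of a real function $W$ with $W(\circ)=W(\dagger)=0$ and functions $f,n:\mathcal X\to[0,\infty)$ such that, with $\lambda=nf$,
$$\sum_yq(y)\max\Big\{W(y),\;g\big(1+H(y),\lambda(x)\big)-\varepsilon H(y)\Big\}\le W(x)-f(x)+\varepsilon\tag{1}$$
for all $x$ and $q\in\mathcal Q_x$. Its *cost* is $\sum_xm(x)n(x)$. The *Lyapunov capacity* $\mathcal C(\varepsilon)$ is the infimum of the cost. If $H$ is infinite somewhere, set $\mathcal C(\varepsilon)=\infty$.

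This is a convex program in $(W,f,n)$. Without the second entry of the maximum, (1) is a Foster–Lyapunov inequality. Here $n(x)$ is the number of samples per state-action pair, and $f(x)$ is the Bellman error tolerated per visit. The second entry prices a transition that puts $t=1+H(y)$ units of reward at stake. Small stakes incur a variance penalty $t^2/\lambda$, while large stakes are charged in full.

For example, suppose there are $S$ states and $H\le H_0$. Then $W=0$, $f=\varepsilon/2$, and $n=4(1+H_0)/\varepsilon^2$ form a certificate. This gives the familiar rate $SAH_0/\varepsilon^2$.

### 3.2 The Core of a Certificate

Fix a certificate of cost $N<\infty$. Define $D=W+\varepsilon H$ and the *core* $K=\{x\in\mathcal X:D(x)<H(x)/8\}$.

**Lemma 3.1 (Finite core).** *For all $x$ and $q\in\mathcal Q_x$,*
$$qD\le D(x)-f(x),\qquad D(x)\ge f(x)+g(H(x),\lambda(x)).\tag{2}$$
*The core contains $\circ$ and has at most $N/8$ states. On the core, $n>8$, $H<2N$, and $H<\lambda\le N^2/4$.*

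A policy is *admissible* if its next-level law lies in $\mathcal Q_x$ at every state of every level $x$. All policies are admissible when $M\in\mathfrak M$. A transition from $x\in K$ to $y$ is a *long jump* if $1+H(y)>\lambda(x)$.

Run an admissible policy from $s_\circ$, with levels $X_t$. Let $\sigma\ge1$ be the first time it has returned to $s_\circ$, left $K$, or made a long jump. For $1\le t\le\sigma$, let $\Phi_t$ be the maximum in (1) evaluated at $(x,y)=(X_{t-1},X_t)$.

**Lemma 3.2 (Error budget).** *For every $z>0$,*
$$\mathbb E\sum_{t<\sigma}f(X_t)\le\varepsilon\,\mathbb E\sigma,\qquad \mathbb EH(X_\sigma)\le16\varepsilon\,\mathbb E\sigma,\qquad \mathbb P\Big(\max_{t\le\sigma}\Phi_t\ge z\Big)\le\frac{\varepsilon\,\mathbb E\sigma}z.$$

Both lemmas are proved in Appendix C.

## 4 Certificate-Guided Learning Algorithm Design

The algorithm takes a certificate, a confidence level $\delta\le1/3$, an admissible default policy $\pi_0$, and nonempty compact sets $\mathcal U(s)$ of permitted action mixtures. For the problem of Section 2, $\pi_0$ is arbitrary and all mixtures are permitted.

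### 4.1 Pessimistic Backups

For $x\in K$, set
$$J=\lceil2\log_2N\rceil,\quad L=\log\frac{3AN^2}{\varepsilon^2\delta},\quad \omega(x)=816J^2\lambda(x),\quad k(x)=\Big\lceil\frac{12L\,\omega(x)}{f(x)}\Big\rceil.$$
We use value functions with $h(s_\circ)=0$ and $h=-H$ outside the core. At any other state of level $x$, the value lies in the grid $(-H(x)+\varepsilon\mathbb Z)\cap[-H(x),H(x)]$. Let $\lfloor u\rfloor_x$ be the largest grid point at most $u$, or $-H(x)$ if there is none.

For a sampled transition, put $Z(h)=R$ if it is a long jump and $Z(h)=R+h(S')$ otherwise. At a core state $s$ of level $x$, define
$$\widehat Q_h(s,a)=-\omega(x)\log\Big(\frac1{k(x)}\sum_{i=1}^{k(x)}e^{-Z_i(h)/\omega(x)}\Big)-f(x),\qquad \widehat Q_h(s)=\max_{p\in\mathcal U(s)}\sum_ap(a)\widehat Q_h(s,a).$$
This backup penalizes variance and is nondecreasing in $h$.

### 4.2 Planning

**Algorithm 1 (Certificate-guided value iteration).**

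1. Draw $k(x)$ samples from each state-action pair of each level $x\in K$.
2. For each $\rho\in\varepsilon\mathbb Z\cap[0,1]$, start from the smallest value function. Iterate $h(s)\leftarrow\lfloor\widehat Q_h(s)-\rho\rfloor_x$ at all non-reference core states until a fixed point $h_\rho$ is reached.
3. Accept $\rho$ if $\widehat Q_{h_\rho}(s_\circ)\ge\rho$. If no value is accepted, return $\pi_0$.
4. Let $\widehat\rho$ be the largest accepted value and $h=h_{\widehat\rho}$. Use a mixture attaining $\widehat Q_h(s)$ at $s_\circ$ and wherever $h(s)>-H(x)$. Use $\pi_0$ elsewhere. Return this policy $\widehat\pi$.

Step 2 iterates a monotone map on a finite lattice, so it terminates at the least fixed point.

## 5 Theoretical Guarantees

### 5.1 Performance Upper Bound

**Theorem 5.1 (Every certificate gives an algorithm).** *Given an $\varepsilon$-certificate of cost $N$, Algorithm 1 uses $O\big(AN\log^2N\,\log\frac{AN}{\varepsilon\delta}\big)$ samples. With probability at least $1-\delta$, the following hold.*

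*(a) If $M\in\mathfrak M$ and all mixtures are permitted, then $\rho_M(\widehat\pi)\ge\rho^\star_M-55\varepsilon$.*

*(b) Let $M$ be any MDP in which $\pi_0$ is admissible and long jumps are impossible. Then $\rho_M(\widehat\pi)\ge\rho_M(\pi)-39\varepsilon$ for every admissible $\pi$ that uses permitted mixtures on the core.*

**Unstable actions.** Part (b) allows actions that violate the constraints. Increasing $n$ preserves (1) and the core. Thus, if all transitions from the core satisfy $1+H(y)\le\alpha H(x)$, multiplying $n$ by $\alpha\ge1$ eliminates long jumps.

### 5.2 Matching Lower Bound

**Theorem 5.2 (Every algorithm gives a certificate).** *Under Assumption 2.1, for every $0<\varepsilon\le1/16$,*
$$N^\star(\varepsilon/320)\ge A\,\mathcal C(\varepsilon)/150.$$

The two theorems give the formula in Section 1. Its constants do not depend on the class. It therefore captures the dependence on drift margins, return times, and level sizes, as well as on $\varepsilon$.

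### 5.3 Converse Lyapunov Theorem

**Theorem 5.3 (Learnability is Lyapunov stability).** *Under Assumption 2.1, $N^\star(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if there are finite functions $V\ge0$ and $F\ge1$ such that $V(\dagger)=0$, every set $\{F\le r\}$ is finite, and*
$$qV\le V(x)-F(x)\qquad\text{for all }x\in\mathcal X,\ q\in\mathcal Q_x.\tag{3}$$
*Moreover, $N^\star$ is polynomially bounded in $1/\varepsilon$ if and only if $(V,F)$ can be chosen so that the number of states in $\{F\le r\}$ and the maximum of $H$ there are polynomially bounded in $r$.*

*If $H$ is finite, the first equivalence holds without the condition $m(x)\ge3$.*

The last statement allows each state to be its own level, and so covers statewise convex constraints.

## 6 Explicit Rates

In this section $V\ge1$ is a potential on the levels that equals one at the reference state. At most $c_0r^\nu$ states have $V\le r$. Tildes hide logarithms and constants depending on the parameters declared fixed.

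### 6.1 Polynomial Drift

**Corollary 6.1.** *Fix $\gamma\in[0,1)$ and $\nu>0$. Let $\beta\ge2$ and $0<\zeta\le1/5$. Suppose $qV\le\beta$ on $\mathcal Q_\circ$, and $qV\le V(x)-\zeta V(x)^{1-\gamma}$ on $\mathcal Q_x$ for $x\ne\circ$. With $\mu=(\nu+\gamma)/(1-\gamma)$,*
$$N^\star(\varepsilon)=\widetilde O\Big(\frac{Ac_0}{\zeta}\Big(\frac\beta\zeta\Big)^{\mu}\varepsilon^{-\max\{2,\ 1/(1-\gamma),\ \mu\}}\Big).$$
*For $c_0\ge C_\nu$ and all sufficiently small $\varepsilon$, a class of this form has a matching lower bound.*

**Which cost dominates.** At $\gamma=0$ this is the performance-learning rate of Lu and Chen. The exponent $2$ comes from noise at typical states, and $\mu$ comes from the many states at the edge of the core. The middle exponent dominates when $\gamma>1/2$ and $\nu<1-\gamma$. It is the cost of detecting rare jumps from typical states into very long excursions.

### 6.2 Bounded Movement

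Lu and Chen call a policy $\zeta$-stable if $\mathbb E[V(S')\mid s]\le(1-\zeta)V(s)$ for all $s\neq s_\circ$. Their agent knows one such policy. It must return a $(1-\kappa)\zeta$-stable policy within $\varepsilon$ of the best $\zeta$-stable one. The action at $s_\circ$ is fixed and satisfies $\mathbb EV(S')\le\beta$. All other transitions obey $V(S')\le\alpha V(s)$. Their Section 5.2 leaves open the sharp rate when this movement bound also holds at $s_\circ$.

**Corollary 6.2.** *Fix $\zeta,\kappa\in(0,1)$, $\alpha>1/(1-\zeta)$, $\beta>1$, $\nu>0$, and a sufficiently large $c_0$. With the movement bound at every state, this problem has minimax sample complexity*
$$\widetilde\Theta\big(A\,\varepsilon^{-\max\{2,\nu/\theta\}}\big),\qquad\theta=1+\frac{\log(1/(1-\zeta))}{\log\alpha}.$$

## 7 Conclusion

For convex prior knowledge about a coarse feature, Lyapunov functions determine whether learning is possible and what it costs. The characterization is statistical, and we do not claim that the infinite convex program can always be solved efficiently. It assumes bounded rewards and a generative model. Analogous formulas for unbounded costs and for a single trajectory are left for future work.

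## A Appendix Roadmap

Appendix B proves the upper bound, using the lemmas proved in Appendices C and D. Appendix E proves the lower bound, Appendix F the converse theorem, and Appendix G the explicit rates. Throughout, $\mathbb E_t$ denotes conditioning on the trajectory up to $S_t$, before the action is drawn.

## B Proof of Theorem 5.1

**Step 1: Fix the concentration event.** By Lemma D.1, with probability at least $1-\delta$, every candidate $\rho$ and core pair $(s,a)$ of level $x$ satisfy
$$\mathbb E_{s,a}Z-2f(x)-\frac{3\operatorname{Var}_{s,a}Z}{\omega(x)}\le\widehat Q_{h_\rho}(s,a)\le\mathbb E_{s,a}Z,\qquad Z=Z(h_\rho).\tag{4}$$
Fix such data. All expectations below refer to a new trajectory from $s_\circ$, whose return time is $\tau$. For a value function $h$, put $h_t=0$ if the transition into $S_t$ is a long jump, and $h_t=h(S_t)$ otherwise. Then $h_0=0$. Write $Z_t=R_t+h_{t+1}$. For admissible policies, Lemma 3.2 gives
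$$\mathbb E(\tau-\sigma)\le\mathbb EH(X_\sigma)\le16\varepsilon\,\mathbb E\sigma.\tag{5}$$

**Step 2: An accepted value is nearly attained.** Take $h=h_{\widehat\rho}$ and run $\widehat\pi$. At every state,
$$h(S_t)\le\mathbb E_tZ_t-\widehat\rho.\tag{6}$$
Where a maximizing mixture is used, this follows from (4) and the fixed-point or acceptance condition. Where $\pi_0$ is used, it follows from $\mathbb E_tZ_t-\widehat\rho\ge-qH-1\ge-H(x)$.

In case (b) there are no long jumps. Since $h\le2N$, summing (6) gives $\rho_M(\widehat\pi)\ge\widehat\rho$.

In case (a), let $\eta$ be the time of the first return or long jump. Then $\sigma\le\eta\le\tau$ and $h_\eta=0$. Sum (6) up to $\eta\wedge t$ and let $t\to\infty$, using $h\le2N$. This gives $\mathbb E\sum_{t<\eta}(R_t-\widehat\rho)\ge0$. By (5),
$$\mathbb E\sum_{t<\tau}(R_t-\widehat\rho)\ge-16\varepsilon\,\mathbb E\tau.$$
The renewal-reward theorem yields $\rho_M(\widehat\pi)\ge\widehat\rho-16\varepsilon$.

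**Step 3: A rejected value is nearly an upper bound.** Let $\rho$ be rejected, take $h=h_\rho$, and run an admissible comparator $\pi$. At a core state of level $x$, (4) gives $\sum_a\pi(a|s)\widehat Q_h(s,a)-\rho\le H(x)$. Also $\lfloor u\rfloor_x\ge\min\{u,H(x)\}-\varepsilon$. Hence
$$h(s)\ge\sum_a\pi(a|s)\widehat Q_h(s,a)-\rho-\varepsilon$$
at non-reference core states. Rejection gives the same inequality at $s_\circ$. By (4) and the law of total variance, for $t<\sigma$,
$$\mathbb E_tZ_t\le h_t+\rho+e_t,\qquad e_t=\varepsilon+2f(X_t)+\frac{3\operatorname{Var}_tZ_t}{\omega(X_t)}.\tag{7}$$
Lemma D.2 gives $\mathbb E\sum_{t<\sigma}e_t\le6\varepsilon\,\mathbb E\sigma$. Summing (7) and using $h_\sigma\ge-H(X_\sigma)$, we obtain
$$\mathbb E\sum_{t<\sigma}(R_t-\rho)\le22\varepsilon\,\mathbb E\sigma.$$
The renewal-reward theorem and (5) give $\mathbb E\sum_{t<\sigma}(R_t-\rho_M(\pi))\ge-16\varepsilon\,\mathbb E\sigma$. Therefore $\rho_M(\pi)\le\rho+38\varepsilon$.

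**Step 4: Combine the bounds and count samples.** If nothing is accepted, then $0$ is rejected and every output is accurate enough. Otherwise, $\widehat\rho+\varepsilon$ is rejected or exceeds one, so $\widehat\rho\ge\rho_M(\pi)-39\varepsilon$. Step 2 now gives both claims. Finally, $k(x)=O(J^2L\,n(x))$ on the core, which gives the sample count. ∎

## C The Core and the Error Budget

### C.1 Proof of Lemma 3.1

Add $\varepsilon qH\le\varepsilon(H(x)-1)$ to (1). This gives
$$q\max\{D,\,g(1+H,\lambda(x))\}\le D(x)-f(x).$$
The first part of (2) follows. The second follows from Jensen's inequality and $\sup_qq(1+H)=H(x)$. In particular, $D\ge0$, and $D(x)<H(x)/4$ forces $\lambda(x)>H(x)$.

On $K$ we thus have $\lambda>H>8f$, so $n>8$ and there are at most $N/8$ core states. Since $D(\circ)=\varepsilon H(\circ)$, we have $\circ\in K$.

Let $U=\min\{H,4D+N\}$. If $U(x)=H(x)$, then $1+qU\le U(x)$. Otherwise $H(x)>N$ and $D(x)<H(x)/4$. In that case $n(x)f(x)>N\ge n(x)$, so $f(x)>1$, and (2) again gives $1+qU\le U(x)$. Minimality yields $H\le4D+N$. On $K$ this gives $H<2N$ and $\lambda\le NH/8\le N^2/4$. ∎

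### C.2 Proof of Lemma 3.2

For $t<\sigma$, (1) says $\mathbb E_t\Phi_{t+1}\le W(X_t)-f(X_t)+\varepsilon$. Also $\Phi_t\ge W(X_t)$ and $W(X_0)=0$. Hence every stopping time $1\le\eta\le\sigma$ satisfies
$$\mathbb E\Big[\Phi_\eta+\sum_{t<\eta}f(X_t)\Big]\le\varepsilon\,\mathbb E\sigma.$$
The summation is justified because $\mathbb E\sigma\le H(\circ)$ and $\mathbb E_t|\Phi_{t+1}|$ is bounded on the finite core.

Next, $\Phi_\sigma\ge H(X_\sigma)/16$. This is immediate after a return. After leaving $K$, it follows from $W\ge H/8-\varepsilon H$. After a long jump, it follows from $g\ge(1+H)/4$.

Taking $\eta=\sigma$ proves the first two bounds. For the third, stop when first $\Phi_t\ge z$, or at $\sigma$ if this never happens. ∎

## D Concentration and Variance Control

**Lemma D.1.** *With probability at least $1-\delta$, (4) holds for all candidates and core pairs.*

*Proof.* First fix $h$ independently of the samples at $(s,a)$, and omit the argument $x$. Since $|Z|\le\lambda\le\omega/4$, the variable $Y=(Z-\mathbb EZ)/\omega$ satisfies $|Y|\le1/2$. Put $v=\mathbb EY^2$ and $\xi=e^{-Y}-1$. Then $|\xi|\le1$, $v/3\le\mathbb E\xi\le v$, and $\mathbb E\xi^2\le2v$. From $e^u\le1+u+u^2$ on $[-1,1]$, we get
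$$\mathbb Ee^{-\xi/6}\le1,\qquad\mathbb Ee^{\xi}\le e^{3v}.$$
Except with probability $2e^{-L}$, the sample mean therefore satisfies $-6L/k\le\bar\xi\le3v+L/k$. Now $\widehat Q_h=\mathbb EZ-\omega\log(1+\bar\xi)-f$, and $k\ge12L\omega/f\ge12L$. The inequalities $\log(1+u)\le u$ and $-\log(1-u)\le2u$, the latter for $0\le u\le1/2$, give (4) for this $h$.

To handle $h_\rho$, fix a core state $s\ne s_\circ$ and a grid value $u$. Let $h_\rho^{s,u}$ be the least fixed point of the iteration with coordinate $s$ pinned at $u$. It does not depend on the samples at $s$.

We claim that $h_\rho^{s,u}=h_\rho$ when $u=h_\rho(s)$. The function $h_\rho$ is fixed by the pinned map, so $h_\rho^{s,u}\le h_\rho$. By monotonicity, the unpinned map then sends $h_\rho^{s,u}$ to a function no larger than itself. Its iterates from the smallest function thus remain below $h_\rho^{s,u}$, which proves the claim.

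Finally, $h_\rho$ does not depend on the samples at $s_\circ$. A union bound over at most $AN/8$ pairs, $5N/\varepsilon$ grid values, and $2/\varepsilon$ candidates completes the proof. ∎

**Lemma D.2.** *In the setting of (7), $\mathcal E:=\mathbb E\sum_{t<\sigma}e_t\le6\varepsilon\,\mathbb E\sigma$.*

*Proof.* The $e_t$ are bounded, so $\mathcal E<\infty$. Write $\Delta_t=Z_t-\mathbb E_tZ_t$ and $\lambda_t=\lambda(X_t)$. Put $B_t=H(X_t)$ if step $t$ is a long jump, and $B_t=\max\{H(X_t),1+H(X_{t+1})\}$ otherwise. Then $|Z_t|$ and $|\mathbb E_tZ_t|$ are at most $B_t$, and $1\le B_t\le\lambda_t$.

**Step 1: Bound the variation at one scale.** For $b\ge1$, define $\phi$ by $\phi(0)=0$ and $\phi'(u)=\min\{2b,(b-u)_+\}$. It is concave, nondecreasing, and $2b$-Lipschitz, with $\phi''=-1$ on $(-b,b)$. Since $h_{t+1}\le Z_t$, (7) gives
$$\mathbb E_t\phi(h_{t+1})+\tfrac12\mathbb E_t[\Delta_t^2\mathbf 1\{B_t\le b\}]\le\phi(\mathbb E_tZ_t)\le\phi(h_t)+2b(1+e_t).$$
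Summing from any stopping time $\eta\le\sigma$ yields
$$\mathbb E\sum_{\eta\le t<\sigma}\Delta_t^2\mathbf 1\{B_t\le b\}\le4b\,\mathbb E\big[(|h_\eta|+H(X_\sigma)+\sigma-\eta)\mathbf 1\{\eta<\sigma\}\big]+4b\,\mathcal E.\tag{8}$$

**Step 2: Group the steps.** Say that step $t<\sigma$ has type $(b,l)$ if $b$ and $l$ are $B_t$ and $\lambda_t$ rounded up to powers of two. Then $b\le l$, and there are at most $J^2$ types. Let $\Sigma_{b,l}$ be the expected sum of $\Delta_t^2/\lambda_t$ over steps of this type.

Suppose $b\le16\varepsilon l$. Use (8) with $\eta=0$, together with $\mathbb EH(X_\sigma)\le\mathbb E\sigma$. Then
$$\Sigma_{b,l}\le\frac{8b}l(2\mathbb E\sigma+\mathcal E)\le256\varepsilon\,\mathbb E\sigma+8\mathcal E.$$

Suppose instead that $b>16\varepsilon l$. A step of this type has $B_t\ge8\varepsilon\lambda_t$, so
$$g(B_t,\lambda_t)-\varepsilon B_t\ge\frac{B_t^2}{8\lambda_t}\ge\frac{b^2}{32l}.$$
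If $B_t=1+H(X_{t+1})$, this is a lower bound on $\Phi_{t+1}$. If $B_t=H(X_t)$, it is a positive lower bound on $W(X_t)$ by (2), so $t\ge1$ and it bounds $\Phi_t$. By Lemma 3.2, the probability $p$ that the type ever occurs is at most $32l\varepsilon\,\mathbb E\sigma/b^2$.

The first step of the type has $\Delta_t^2\le4b^2$. Let $\eta$ be the time just after that step, or $\sigma$ if there is none. On $\{\eta<\sigma\}$ we have $|h_\eta|\le H(X_\eta)\le b$ and $\mathbb E_\eta[H(X_\sigma)+\sigma-\eta]\le H(X_\eta)$. Thus (8) gives
$$\Sigma_{b,l}\le\frac2l(12b^2p+4b\mathcal E)\le768\varepsilon\,\mathbb E\sigma+8\mathcal E.$$

**Step 3: Sum over types.** Lemma 3.2 and $\omega=816J^2\lambda$ give
$$\mathcal E\le3\varepsilon\,\mathbb E\sigma+\frac3{816}(768\varepsilon\,\mathbb E\sigma+8\mathcal E).$$
Rearranging proves the lemma. ∎

## E Proof of Theorem 5.2

We first turn a strategy into a hard family of MDPs. We then use duality to find a suitable strategy whenever no cheap certificate exists.

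### E.1 Stationary Strategies

For a strategy of finite mean duration, let $d(x)$ be its expected number of transitions from $x$. Let $G(x,y)$ be the probability that its last transition is $x\to y$. The following lemma is the usual occupation-measure reduction (see Altman, 1999).

**Lemma E.1.** *For any initial law, the same $(d,G)$ is produced by a strategy that uses a fixed $q_x\in\mathcal Q_x$ at each level and a fixed stopping probability on each edge.*

*Proof.* Let $C(x,y)$ be the expected number of transitions $x\to y$ not followed by stopping. Where $d(x)>0$, take $q_x=(C+G)(x,\cdot)/d(x)$ and stop with probability $G/(C+G)$. Closedness and convexity give $q_x\in\mathcal Q_x$.

With initial law $\mu_0$ and $P(x,y)=C(x,y)/d(x)$, we have $d=\sum_{j<k}\mu_0P^j+dP^k$ for every $k$. Under $P$, each level with $d>0$ is reached with positive probability and has finitely many expected visits. It is therefore transient. Since $d$ is summable, $dP^k\to0$ pointwise, so the new strategy has the same $d$ and $G$. ∎

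A *selection* is a fixed choice of $q_x\in\mathcal Q_x$ for all $x$. Its mean hitting time $H'$ of $\dagger$ is at most $H$. For every finite measure $\mu_0$,
$$\sup_{\text{selections}}\mu_0H'=\mu_0H.\tag{9}$$
Indeed, approximate the right side by strategies of bounded duration, apply Lemma E.1, and remove the stopping.

### E.2 The Hard Family

Suppose $H$ is finite. For a strategy started at $\circ$, define
$$T=\sum_xd(x)+\sum_{x,y}G(x,y)H(y)\le H(\circ),$$
$$\ell_x(n)=\min_{0\le f\le H(x)}\Big\{d(x)f+\sum_yG(x,y)\,g(1+H(y),nf)\Big\}.$$

**Lemma E.2.** *Let $N>0$ and let $\mathcal X_0$ be a finite set of levels. Suppose numbers $n_x>0$ satisfy*
$$\sum_{x\in\mathcal X_0}m(x)n_x\ge N,\qquad\ell_x(n_x)\ge\varepsilon T\,m(x)n_x/N\quad(x\in\mathcal X_0).$$
*Then $N^\star(\varepsilon/320)\ge AN/150$. This already holds for a subfamily of $\mathfrak M$ in which actions matter only at levels in $\mathcal X_0$.*

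*Proof.* **Step 1: Choose the perturbations.** For $x\in\mathcal X_0$, put $u(x,y)=\min\{1,(1+H(y))/\lambda_x\}$, where $\lambda_x\ge0$ is the smallest value for which
$$n_x\sum_yG(x,y)u(x,y)^2\le d(x).\tag{10}$$
Here $u=1$ if $\lambda_x=0$, and equality holds in (10) if $\lambda_x>0$. Put $u=0$ at other levels.

Let $\Gamma_x=\sum_yG(x,y)u(x,y)(1+H(y))$. For $f=\lambda_x/n_x$,
$$d(x)f=\lambda_x\sum_yG(x,y)u(x,y)^2\le\Gamma_x\le d(x)H(x).$$
Also $g(1+H(y),\lambda_x)\le u(x,y)(1+H(y))$. Hence $\ell_x(n_x)\le2\Gamma_x$.

Apply (9) to $\mu_0(y)=\sum_xG(x,y)u(x,y)$. Since $H'\le H$ and $\mathcal X_0$ is finite, there is one selection $q'$ such that, for all $x\in\mathcal X_0$,
$$\Gamma'_x:=\sum_yG(x,y)u(x,y)(1+H'(y))\ge\Gamma_x/2\ge\ell_x(n_x)/4.\tag{11}$$

**Step 2: Construct the MDPs.** In each non-reference level $x$, designate two *signed* states $x^+$ and $x^-$. All other states, including $s_\circ$, are *decision states*. Level $x$ has $m'(x)\ge m(x)/3$ decision states.

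At a signed state, the next level is drawn from $q'_x$ and the sign is kept until the return to $s_\circ$. The reward is one for sign $+$ and zero for sign $-$.

At a decision state $s$ of level $x$, draw the next level $y$ and a stopping decision from the stationary strategy of Lemma E.1. If it continues, pay zero and move to a uniform decision state of level $y$. If it stops, draw sign $+$ with probability
$$\tfrac12+\tfrac18\vartheta_{s,a}\,u(x,y),$$
and sign $-$ otherwise. Pay one for sign $+$ and zero for sign $-$. Then move to the corresponding signed state of level $y$, or to $s_\circ$ if $y=\dagger$. Decision states with $d(x)=0$ receive arbitrary valid rows. Every such MDP lies in $\mathfrak M$.

Choose the parameters independently across decision states. Always set $\vartheta_{s,1}=1$. With probability $1/2$, all other entries are zero. Otherwise, one uniformly chosen other entry equals two and the rest are zero.

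**Step 3: Relate suboptimality to wrong actions.** The mean cycle length does not depend on the policy and is at most $T$. A decision state of level $x$ is visited $d(x)/m'(x)$ times per cycle on average. Let $\mathrm{err}_s$ be the probability that $\widehat\pi$ assigns to actions not maximizing $\vartheta_{s,\cdot}$.

For decision states in $\mathcal X_0$, put $w_s=m(x)n_x/m'(x)\le3n_x$ and $w=\sum_sw_s\ge N$. The renewal-reward theorem and (11) give
$$\rho^\star_M-\rho_M(\widehat\pi)\ge\frac1{8T}\sum_s\frac{\Gamma'_x}{m'(x)}\mathrm{err}_s\ge\frac\varepsilon{32}\,\overline{\mathrm{err}},\qquad\overline{\mathrm{err}}=\sum_s\frac{w_s}w\mathrm{err}_s.$$
An $(\varepsilon/320)$-accurate algorithm has $\overline{\mathrm{err}}\le1/10$ with probability at least $2/3$. Hence $\mathbb E\,\overline{\mathrm{err}}\le2/5$.

**Step 4: Count the required queries.** Fix $s$. Let $\mathbb P_0$ be the law of the interaction given that no entry at $s$ equals two, and let $\mathbb P_a$ be its law given $\vartheta_{s,a}=2$. Let $N_{s,a}$, $N_s$, and $N_{\rm tot}$ count queries at the pair, at the state, and in total.

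We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\frac u4))\le u^2$. The chain rule, convexity of KL, and (10) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\mathbb E_0N_{s,a}/n_x$.

Under $\mathbb P_0$, $\mathrm{err}_s=1-\widehat\pi(1|s)$. Under $\mathbb P_a$, $\mathrm{err}_s\ge\widehat\pi(1|s)$. Pinsker's inequality and $\mathbb E_0N_s\le2\mathbb EN_s$ therefore give
$$\mathbb E\,\mathrm{err}_s\ge\frac12\Big(1-\sqrt{\frac{\mathbb EN_s}{(A-1)n_x}}\Big)\ge\frac12\Big(1-\sqrt{\frac{6\,\mathbb EN_s}{Aw_s}}\Big).$$
By Jensen's inequality, $\frac25\ge\frac12\big(1-\sqrt{6\,\mathbb EN_{\rm tot}/(Aw)}\big)$. Thus $\mathbb EN_{\rm tot}\ge Aw/150$. ∎

We record a special case. For one edge $(x,y)$ and $t=1+H(y)$, the lower bound on $g$ gives
$$\ell_x(n)\ge\min\Big\{G(x,y)t/4,\ t\sqrt{d(x)G(x,y)/n}\Big\}.$$
Taking $\mathcal X_0=\{x\}$ shows that
$$G(x,y)\,t\ge4\varepsilon T\quad\Longrightarrow\quad N^\star(\varepsilon/320)\ge\frac{A\,m(x)\,d(x)\,G(x,y)\,t^2}{150\,\varepsilon^2T^2}.\tag{12}$$

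### E.3 Duality

Suppose $H$ is finite and $0<N<\mathcal C(\varepsilon)$. The set
$$\mathcal D=\Big\{(f,n):0\le f\le H,\ n\ge0,\ \sum_xm(x)n(x)\le N\Big\}$$
is convex and compact in the product topology. For a strategy of bounded duration, define
$$\Psi(f,n)=\sum_xd(x)\big(f(x)-\varepsilon\big)+\sum_{x,y}G(x,y)\Big[g\big(1+H(y),n(x)f(x)\big)-\varepsilon H(y)\Big].$$
This function is convex on $\mathcal D$. It is continuous by dominated convergence, because bounded duration implies $\sum_xd(x)H(x)<\infty$.

**Step 1: Every allocation is defeated by some strategy.** Fix $(f,n)\in\mathcal D$. Let $W(x)$ be the supremum of $\Psi(f,n)$ over bounded-duration strategies started at $x$, and set $W(\dagger)=0$.

Then (1) holds. To see this, use $q$ for the first transition. On finitely many destinations where $W(y)$ exceeds the stopping payoff, continue nearly optimally. Stop at all other destinations, and let the finite set increase. At $\dagger$ the stopping payoff is nonnegative, so it equals the maximum in (1).

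Suppose $W(\circ)\le0$. Then (1) and reachability make $W$ finite everywhere. Raising $W(\circ)$ to zero preserves (1), since $\circ$ is never a destination. We would obtain a certificate of cost at most $N$, a contradiction. Hence some strategy from $\circ$ has $\Psi(f,n)>0$.

**Step 2: One strategy defeats every allocation.** By compactness, finitely many strategies satisfy $\min_{\mathcal D}\max_i\Psi_i>0$. For a continuous convex-concave function on a product of compact convex sets, the minimum and maximum can be exchanged (Sion, 1958). Hence some mixture of these strategies has $\Psi>0$ throughout $\mathcal D$. Use this mixture to define $d$, $G$, $T$, and $\ell_x$.

**Step 3: Set the difficulty of each level.** Each $\ell_x$ is continuous, bounded, and nonnegative. So some $n_x\ge0$ solves
$$\ell_x(n_x)=\varepsilon T\,m(x)n_x/N.$$
If $\sum_xm(x)n_x\le N$, these numbers and their minimizing values of $f$ form a point of $\mathcal D$. At that point $\Psi=\sum_x\ell_x(n_x)-\varepsilon T\le0$, which is impossible.

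Thus $\sum_xm(x)n_x>N$, and Lemma E.2 applies to some finite set of levels. Letting $N\uparrow\mathcal C(\varepsilon)$ proves the theorem when $H$ is finite.

### E.4 Unbounded Return Times

If $H$ is infinite somewhere, reachability gives $H(\circ)=\infty$. Suppose an algorithm with accuracy below $1/4$ uses at most $N\ge1$ expected queries. Put $p=1/(4N)$. By (9), some selection has mean return time at least $2/p$, possibly infinite. Let it govern the levels under all actions.

Decision states pay $1/2$, and signed states keep their sign and pay as before. At each transition from a decision state to a non-reference level, the process acquires a sign with probability $p$. In the first MDP, action 1 gives sign $+$ and all other actions give sign $-$. In the second MDP, the signs are reversed.

A cycle spends at most $1/p$ expected steps in decision states. By the elementary renewal theorem, their long-run frequency is at most $1/2$. Both optimal values are therefore at least $3/4$. The two average rewards of any one policy sum to at most one, so no policy is accurate in both MDPs.

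The two interactions can be coupled to agree until a query produces a new sign. This has probability at most $pN=1/4$. The success probabilities thus sum to at most $5/4<4/3$, a contradiction. ∎

## F Proof of Theorem 5.3

**Necessity.** By Theorem 5.2, for each $k\ge4$ there is a $2^{-k}$-certificate of finite cost $N_k\le2\mathcal C(2^{-k})$. Let $D_k$ and $K_k$ be as in Section 3.2, and put $U_k=\min\{H,8D_k\}$. This function equals $H$ outside $K_k$, so Lemma 3.1 gives
$$qU_k+\mathbf 1\{x\notin K_k\}\le U_k(x),\qquad U_k(\circ)\le8\cdot2^{-k}H(\circ).\tag{13}$$
Define
$$V=H+\sum_k2^{k/2}U_k,\qquad F(x)=1+\sum_k2^{k/2}\mathbf 1\{x\notin K_k\}.$$
Then $qV+F(x)\le V(x)$ and $V(\circ)<\infty$. Reachability makes both functions finite. The set $\{F<2^{k/2}\}$ lies in $K_k$, which has at most $N_k$ states and on which $H<2N_k$. This proves necessity in both equivalences.

**Sufficiency.** From (3), $H\le V$ and $F\le V$. Let $r=4V(\circ)/\varepsilon$ and $H_0=\max_{F\le r}H$. As in Appendix C.1, the function $U=\min\{H,V/r+H_0\}$ satisfies $1+qU\le U$, because $F>r$ wherever $U<H$. Hence $H\le V/r+H_0$.

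Let $E=\{V\le rH_0\}$. This set contains $\circ$ and lies in the finite set $\{F\le rH_0\}$. Put $W=\min\{H,2V/r\}$ away from $\circ$. Outside $E$ we have $W=H$, so (1) holds there with $n=f=0$.

On $E$, take $f=\varepsilon/4$ and $\lambda=4(1+rH_0)^2/\varepsilon$. For $y\in E\cup\{\dagger\}$, we have $g(1+H(y),\lambda)\le\varepsilon/4$. For other $y$,
$$g(1+H(y),\lambda)\le H(y)+\frac1{1+\lambda}\le W(y)+\frac\varepsilon4.$$
Also $qW\le W(x)$ for $x\ne\circ$, and $qW\le\varepsilon/2$ at $\circ$. Thus (1) holds. The cost is finite, and it is polynomial under the growth conditions. Theorem 5.1 completes the proof.

**Levels of arbitrary size.** Suppose $H$ is finite. For a finite set $K$, let $U_K(x)$ be the supremum over strategies of the expected number of steps from levels outside $K$. If $\inf_KU_K(\circ)=0$, a suitable sequence of these functions satisfies (13), and we construct $(V,F)$ as above.

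Otherwise, there are $c>0$ and disjoint finite sets $E_1,E_2,\ldots$ such that each is visited at least $c$ times on average by some strategy. Mix the first $j$ strategies uniformly, apply Lemma E.1, and remove the stopping. The resulting selection gives each of $E_1,\ldots,E_j$ long-run frequency at least $c/(jH(\circ))$.

Realize this selection using one state per level. At each state, pay reward one only for a hidden action, chosen independently and uniformly from $\{1,2\}$. With at most $j/10$ expected queries, an algorithm leaves at least nine tenths of the sets untouched on average.

Its probability of a wrong action, weighted by occupancy within each set and averaged over sets, thus has mean at least $0.45$. This quantity exceeds $1/10$ with probability greater than $1/3$. Since $j$ is arbitrary, $N^\star(c/(10H(\circ)))=\infty$. ∎

## G Proofs of the Explicit Rates

### G.1 Proof of Corollary 6.1

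Put $r_0=(\beta/\zeta)^{1/(1-\gamma)}$ and $\psi(r)=1+\zeta^{-1}\int_1^ru^{\gamma-1}du$. Concavity gives $q\psi(V)\le\psi(V(x))-1$ for $x\ne\circ$. Hence $1+H(y)\le\psi(V(y))$ for every destination $y$. Note that $\psi(r)\le1+r^\gamma\log r/\zeta$.

**Step 1: Construct a certificate.** Let
$$\Lambda=\log\frac\beta{\zeta\varepsilon},\qquad\eta=\frac{1-\gamma}{2\Lambda},\qquad w(r)=\frac{\varepsilon r^{1-\eta}}{2\beta},\qquad R=r_0\Big(\frac{C_\gamma\Lambda^2}\varepsilon\Big)^{1/(1-\gamma)}.$$
For large $C_\gamma$, we have $R^\eta=O(1)$ and $\eta w(r)\ge\psi(r)$ for all $r\ge R$. At a non-reference level of potential $r$, take
$$W=w(r),\qquad f=\frac\varepsilon4+\frac{\zeta r^{-\gamma}w(r)}2,\qquad\lambda=\max_{r\le u\le R}\frac{\psi(u)^2}{\eta w(u)+\varepsilon\psi(u)/4},$$
with $\lambda=0$ if $r>R$. At $\circ$, use $f=\varepsilon/4$ and the value of $\lambda$ for $r=1$.

The tangent $w_r(v)=w(r)(\eta+(1-\eta)v/r)$ is at least $\max\{w(v),\eta w(r)\}$. For a destination $y$, put $u=\max\{V(y),r\}$ and $t=1+H(y)\le\psi(u)$. Then
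$$g(t,\lambda)\le\eta w(u)+\varepsilon t/4.$$
This follows from $g\le t$ if $u>R$, and from $g\le t^2/\lambda$ otherwise. The maximum in (1) is therefore at most $w_r(V(y))+\varepsilon/4$. The drift gives $qw_r(V)\le w(r)-\zeta r^{-\gamma}w(r)/2$, while $qw_1(V)\le\varepsilon/2$ at $\circ$. So (1) holds.

**Step 2: Bound its cost.** Put $z=\max\{1,r/r_0\}$ and $Z=R/r_0$. For $r\le R$,
$$f=\Omega(\varepsilon z^{1-\gamma}),\qquad\lambda=\widetilde O\Big(\frac{r_0^\gamma}{\zeta\varepsilon}\max\{z^{2\gamma-1},Z^{2\gamma-1}\}\Big).$$
A dyadic shell has $O(c_0r_0^\nu z^\nu)$ states. The resulting bound on its cost is a maximum of powers of $z$, so it is largest at $z=1$ or $z=Z$. The total is
$$\widetilde O\Big(\frac{c_0r_0^{\nu+\gamma}}{\zeta\varepsilon^2}\max\{1,Z^{2\gamma-1},Z^{\nu+3\gamma-2}\}\Big).$$
Substitute $Z=\widetilde\Theta(\varepsilon^{-1/(1-\gamma)})$ and apply Theorem 5.1.

**Step 3: Prove the lower bound.** Use levels $r=2,4,8,\ldots$ with $m(r)=\Theta(c_0r^\nu)\ge3$, and allow every law that satisfies the constraints. Fix levels $r_0\le r\le r'$ and put $a=\zeta r^{-\gamma}$.

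From $\circ$, enter level $r$ with probability $\beta/(2r)$ and otherwise return. At level $r$, move to $r'$ and stop with probability $ar/r'$, return with probability $4a$, and otherwise stay. The drift is at most $ar-4a(r-1)\le-ar$, as required.

For this strategy, $d(r)=\Theta((r_0/r)^{1-\gamma})$, $G(r,r')=\Theta(\beta/r')$, and $T=O(\log r')$. A self-loop with return probability $2\zeta(r')^{-\gamma}$ shows that $H(r')\ge(r')^\gamma/(2\zeta)$. Thus (12) applies for all $r'$ up to some level $R'=\widetilde\Theta(r_0\varepsilon^{-1/(1-\gamma)})$. It gives the lower bound
$$\widetilde\Omega\Big(\frac{Ac_0r^\nu(r')^\gamma}{\zeta\varepsilon^2}\Big(\frac{r_0^2}{rr'}\Big)^{1-\gamma}\Big).$$
Choosing $(r,r')$ of order $(r_0,r_0)$, $(r_0,R')$, and $(R',R')$ gives the three exponents. ∎

### G.2 Proof of Corollary 6.2

**Upper bound.** Make each state its own level, and let $\mathcal Q_x$ encode the drift and movement bounds. Put $\eta=1/\log(1/\varepsilon)$ and $p=\theta-(\theta-1)\eta$. At a non-reference state of potential $r$,
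$$qV^p\le(\alpha r)^{p-1}(1-\zeta)r=(1-\zeta)^\eta r^p\le(1-\eta\zeta)r^p.$$
At the reference state, $qV^p\le\alpha^\theta$. Apply Appendix G.1 to $V^p$, with $\gamma=0$, margin $\eta\zeta$, and growth exponent $\nu/p=\nu/\theta+O(\eta)$. This gives a certificate of cost $\widetilde O(\varepsilon^{-\max\{2,\nu/\theta\}})$.

Every successor of a core state has polynomially bounded potential, and hence polylogarithmic $H$. Increasing $n$ by a polylogarithmic factor therefore eliminates long jumps.

Lemma D.1 of Lu and Chen uses $\widetilde O((\alpha-1+\zeta)/(\kappa\zeta)^2)$ samples per core pair to construct polytopes $\mathcal U(s)$. With high probability, these contain every $\zeta$-stable mixture and only $(1-\kappa)\zeta$-stable mixtures. Construct them from independent samples, permit only the fixed action at $s_\circ$, and let $\pi_0$ be the known stable policy. Theorem 5.1(b) gives the accuracy. The output is $(1-\kappa)\zeta$-stable at every non-reference state.

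**Lower bound.** Use levels $r=\alpha,\alpha^2,\ldots$ with $m(r)=\lceil3r^\nu\rceil$. From $\circ$, enter level $\alpha$ with a fixed positive probability allowed by $\beta$. From level $r$, move up one level with probability
$$\frac{(1-\zeta)r-1}{\alpha r-1}\ge\alpha^{-\theta}\Big(1-\frac1{(1-\zeta)r}\Big),$$
and otherwise return. These transitions obey the drift and movement bounds. The product of the factors in parentheses over all levels is positive, so level $r$ is reached with probability $\Omega(r^{-\theta})$.

At a chosen target level $r$, return immediately. Then $d(r)=G(r,\dagger)=\Omega(r^{-\theta})$ and $T=O(1)$. For $r^{-\theta}\ge C\varepsilon$, (12) gives $\Omega(Ar^{\nu-2\theta}\varepsilon^{-2})$. Take $r=\alpha$ and $r=\Theta(\varepsilon^{-1/\theta})$.

In these hard families every policy is $\zeta$-stable and the reference action is irrelevant. They are therefore instances of Lu and Chen's problem. ∎
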